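# DARTS Selects the Operation That Overfits Least: A Proof of Skip-Connection Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search (DARTS) often ends by replacing useful operations with skip connections. We prove that this happens, and determine what the search returns, for the gradient flow of first-order DARTS on supernets whose trainable operations can rescale their outputs. A first integral eliminates the architecture logits. It shows that each edge selects the operation with the smallest accumulated gap between validation and training gradients, a gap that is zero for the skip connection. For regular supernets of any fixed depth, with $d$ weights and $n\gg d$ examples, we compute this gap. It is a Takeuchi-type complexity penalty plus sampling noise, with no term for goodness of fit. For $d\ll\sqrt n$, a choice between two operations is asymptotically a fair coin flip. For $d\gg\sqrt n$ and penalties of order $d/n$, every edge collapses. We verify all hypotheses for a deep nonlinear residual network and find the weight decay at which collapse stops.

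## 1 Introduction

DARTS (Liu et al., 2019) turns the choice of an architecture into a continuous problem. Each edge of a *supernet* computes a softmax mixture of candidate operations. The network weights descend a training loss while the softmax logits descend a validation loss, and finally each edge keeps its largest logit. The best-known failure of the method is *collapse*: as the search continues, parameter-free operations take over, although the supernet itself still predicts well (Liang et al., 2019; Zela et al., 2020; Wang et al., 2021). Many remedies exist, but the underlying question has remained open:

<p align="center"><i>Which architecture do the coupled dynamics of weights and logits select, and why is it so often made of skip connections?</i></p>

The two sets of parameters follow different losses, so the search does not descend a single objective. Moreover, logits and weights can diverge, and the effective learning rates of different operations then separate without bound.

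We answer the question for supernets in which each trainable operation ends in a trainable linear map. The scale of such an operation can be changed through either its weights or its logit. If the validation set prefers a smaller scale than the training set does, the logit falls, the weights grow to compensate, and the disagreement persists. An exact identity turns this observation into a selection rule for arbitrary depth, activations and smooth losses (Section 3).

To evaluate the rule, we show that the supernet stays close to a training minimizer forever, however far the learning rates separate (Section 4). The disagreement at that minimizer is then a statistical quantity, with a bias of order $d/n$ and fluctuations of order $n^{-1/2}$ (Section 5). Their comparison gives a transition at $d\asymp\sqrt n$ from random selection to collapse. The same analysis explains two known remedies, early stopping and stronger weight decay.

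### 1.1 Related Work

**Explanations of collapse.** Liang et al. (2019) attribute collapse to overfitting and propose early stopping. Zela et al. (2020) find that stronger regularization of the weights helps. Chu et al. (2020) point to exclusive competition within the softmax, Movahedi et al. (2023) to its saturation, and Hou et al. (2021) to the use of two data sets. The closest idea to ours is that of Xie et al. (2021), who relate the gradient of an edge's logits to loss minus predictive entropy and use it to explain why bilevel search drops edges.

**Theory of architecture search.** Zhou et al. (2020) prove that, for fixed logits, more weight on skip connections gives faster training. Wang et al. (2021) show that optimal mixing weights can favor skip connections in a static model of feature estimation. Oymak et al. (2021) give generalization bounds for search with a train–validation split. To our knowledge, no earlier result determines the output of the coupled dynamics or proves their collapse in a deep nonlinear network.

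**Techniques.** Tian et al. (2024) show that, under a single loss, an exponential attention logit equals half the squared norm of the weights that it gates, up to a constant. This is related to the balancedness laws of Du et al. (2018). Theorem 1 extends their first integral to two losses. Lemma 1 is a continuous-time analogue, with errors, of the boundedness of successive projections taken in any order (Aharoni et al., 1984; Meshulam, 1996). The bias calculation in Theorem 4 follows the classical analyses of optimism and shrinkage (Takeuchi, 1976; Copas, 1983).

## 2 Problem Setting

**Mixed edges.** A supernet is a computational graph containing mixed edges. Each edge has one *free* candidate, indexed by $0$, and one or more *trainable* candidates $o$. Its mixing weights are $p=\operatorname{softmax}(\alpha)$. We allow two kinds of edges.

- A *normalized edge* has a skip connection and any number of trainable candidates. It computes
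$$h\mapsto \operatorname{Norm}\Big(p_0h+\sum_o p_oW_o\psi_o(h)\Big),$$
where $\operatorname{Norm}(cz)=\operatorname{Norm}(z)$ for $c>0$. Its *gates* are $\rho_o=p_o/p_0$.
- A *residual edge* has one trainable candidate. It computes
$$h\mapsto s(h)+p_oW_o\psi_o(h),$$
and its gate is $\rho_o=p_o$. With $s(h)=h$, it chooses between a skip connection and a residual block. With $s=0$, it chooses between the zero operation and a branch followed by a linear layer.

An edge is *binary* if it has one trainable candidate. The maps $\psi_o$ may themselves be deep networks. If cells share logits, $W_o$ collects the corresponding matrices from all cells. There are $m$ trainable candidates in total.

**Effective weights.** Let $u$ collect all weights other than the $W_o$, and write $w=((W_o)_o,u)$. The output depends on $(\alpha,w)$ only through
$$\theta=((\beta_o)_o,u)\in\mathbb R^d,\qquad \beta_o=\rho_oW_o .$$
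Weights carry the Euclidean norm, and derivatives carry operator norms.

**Search dynamics.** Let $L(\theta)$ and $L'(\theta)$ be the training and validation losses, both $C^2$. We study first-order DARTS in continuous time:
$$\dot w=-\nabla_wL-\lambda w,\qquad \dot\alpha=-\kappa\nabla_\alpha L',\qquad \alpha(0)=0. \tag{1}$$
Here $\kappa>0$ is any fixed ratio of learning rates, and $\lambda\ge0$ is the weight decay. At time $t$, an edge *selects* any candidate with the largest logit.

**The gap of a candidate.** The derivative of a function $F$ with respect to the scale of candidate $o$ is $D_oF=\langle\beta_o,\nabla_{\beta_o}F\rangle$. Define
$$G_o=D_o(L'-L),\qquad \Gamma_o(t)=\int_0^tG_o(\theta(t'))\,dt',\qquad G_0=\Gamma_0=0.$$
Thus $G_o>0$ means that amplifying $o$ looks better on the training set than on the validation set.

## 3 Integrating Out the Architecture Logits

Put $a_o=\alpha_o-\alpha_0$ and $N_o=\|W_o\|^2$. Let $\Psi_o=\alpha_o$ on a normalized edge, and $\Psi_o=(a_o+e^{a_o}-1)/2$ on a residual edge.

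**Theorem 1 (First integral).** *Along (1), the logits of each edge sum to zero, and every trainable candidate satisfies*
$$\frac{\Psi_o(t)}{\kappa}=\frac{N_o(t)-N_o(0)}2-\Gamma_o(t)+\lambda\int_0^tN_o . \tag{2}$$

If $L=L'$ and $\lambda=0$, the logits only record the growth of weight norms. With two data sets, the term $\Gamma_o$ can grow linearly in time and decide the outcome.

### 3.1 The smallest accumulated gap wins

**Theorem 2 (Selection rule).** *Let $\lambda=0$, and fix an edge and a time $t$. Suppose its trainable candidates satisfy $\|W_o(0)\|\le B$ and $1/B\le\|\beta_o(t)\|\le B$. Set $E=C\log(2+\max_o|\Gamma_o(t)|)$ for a suitable $C=C(B,\kappa)$. Then the selected candidate $o^*$ satisfies*
$$\Gamma_{o^*}(t)\le\min_o\Gamma_o(t)+E,$$
*where the minimum includes the free candidate. If the free candidate is selected, then every trainable candidate on the edge satisfies*
$$\left|\frac{\|\beta_o(t)\|^2}{2\rho_o(t)^2}-\Gamma_o(t)\right|\le E. \tag{3}$$

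**Remarks.** The loss reduction achieved by an operation does not appear in the rule. If all trainable candidates on an edge keep a positive gap of constant size, however small, their gates decay like $t^{-1/2}$.

## 4 Search Dynamics near a Trained Network

To use Theorem 2, we must locate $\theta(t)$ at arbitrarily large times.

**Definition 1.** A $C^3$ loss $L$ has a *$B$-regular basin* $(\Omega,\hat\theta)$ if the following hold.

1. The compact set $\Omega\subset\{\|\theta\|\le B\}$ contains $\theta(0)$ and the ball of radius $1/B$ about $\hat\theta$. On $\partial\Omega$, we have $L\ge L(\theta(0))+1/B$.
2. The function $L-L(\hat\theta)$ and its first three derivatives are bounded by $B$ on $\Omega$.
3. On $\Omega$, we have $L(\theta)-L(\hat\theta)\ge\|\theta-\hat\theta\|^2/B$ and $\|\nabla L(\theta)\|\ge\|\theta-\hat\theta\|/B$.
4. Every trainable candidate is used: $\|\hat\beta_o\|\ge1/B$.

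Convexity is not required. Conditions 1–3 hold for some $B$ on any compact component of a sublevel set whose only critical point is a nondegenerate minimum, provided that $\theta(0)$ lies in it strictly below the level.

Let $\bar\rho_o$ be the supremum of the gate, which is $\infty$ on normalized edges and $1$ on residual edges.

**Theorem 3 (Tracking for all time).** *Suppose that $L$ has a $B$-regular basin, and that either $\lambda=0$ or all edges are binary. Put $g=\lambda+\max_o|G_o(\hat\theta)|$. There are constants $\epsilon_0,C>0$, depending only on $(B,\kappa,m)$, with the following property. If $g\le\epsilon\le\epsilon_0$ and*
$$|G_o(\theta)-G_o(\hat\theta)|\le\epsilon\|\theta-\hat\theta\|\qquad\text{for all } o \text{ and all }\theta\in\Omega,$$
*then the flow exists for all $t\ge0$, and*
$$\|\theta(t)-\hat\theta\|\le C(g+e^{-t/C}),\qquad |\Gamma_o(t)-tG_o(\hat\theta)|\le C\epsilon(1+gt). \tag{4}$$
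*If $\lambda>0$, then also*
$$\limsup_{t\to\infty}\left|\frac{\lambda\|\hat\beta_o\|^2}{\rho_o(t)^2}-\max\Big\{G_o(\hat\theta),\frac{\lambda\|\hat\beta_o\|^2}{\bar\rho_o^2}\Big\}\right|\le C\epsilon g. \tag{5}$$

**Remarks.** The constants do not depend on $d$. For $\lambda=0$, minimizing the training loss within the basin gives the same $\hat\theta$ for every $\alpha$. The exact bilevel objective is therefore flat there, yet (1) keeps moving the logits.

**Why early stopping helps.** Suppose that $\lambda=0$, that all $W_o(0)=0$, and that $\epsilon$ is small. For suitable constants $C',c'$, every edge selects a trainable candidate throughout $C'\le t\le c'/g$. Otherwise all its gates would be at most $1$, so (4) would give $N_o\ge\|\beta_o\|^2>2|\Gamma_o|$. By (2), every $\Psi_o$ would then be positive, which makes the free logit the smallest. Collapse needs time of order $1/g$.

## 5 Which Architecture Does DARTS Return?

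Let $L$ and $L'$ average a loss $\ell(\theta;z)$ over two independent i.i.d. samples of size $n$ from one distribution. Write $\bar L=\mathbb E\ell$, and assume that differentiation and expectation commute. We let $n\to\infty$ with the edge structure, $\kappa$ and $B$ fixed. The widths may grow with $n$.

**Assumption 1 (Regular statistical model).** We have $d=o(n)$, and:

1. The risk $\bar L$ has a $B$-regular basin $(\Omega,\theta^*)$.
2. With the normalization $\ell(\theta^*;z)=0$, we have $\|L-\bar L\|_{C^3(\Omega)}\to0$ in probability.
3. The vectors $s=\nabla\ell(\theta^*;z)$ and $q_o=\nabla D_o\ell(\theta^*;z)$ have fourth moments at most $B$ in every unit direction, and $\mathbb E[ss^\top]\succeq I/B$.

For a fixed smooth supernet and compactly supported data, condition 2 is the uniform law of large numbers.

Let $H=\nabla^2\bar L(\theta^*)$. Define the *complexity* and the *score* of a candidate by
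$$\nu_o=\mathbb E[q_o^\top H^{-1}s],\qquad S_o=\frac{\nu_o}{n}+G_o(\theta^*),\qquad S_0=0.$$
The term $G_o(\theta^*)$ is sampling noise. It has mean zero and variance $2\omega_o^2/n$, where $\omega_o^2=\mathbb E(D_o\ell(\theta^*;z))^2$.

**Theorem 4 (Output of DARTS).** *Let Assumption 1 hold and $\lambda=0$. Put $\tau_n=d/n+n^{-1/2}$, and take any $t_n$ with $\tau_nt_n\to\infty$. With probability tending to one, at all times $t\ge t_n$, every edge selects a candidate whose score is within $o(\tau_n)$ of the smallest score on that edge. Moreover,*
$$\sup_{t\ge t_n}\bar L(\theta(t))-\bar L(\theta^*)=O_P(d/n).$$

**Remarks.** Consider least squares with labels $y=f_{\theta^*}(x)+\sigma\xi$, where $\xi$ is independent standard Gaussian noise. Let $\mathcal I(\theta)=\mathbb E[\nabla f_\theta^\top\nabla f_\theta]$, and let $d_o$ be the number of entries of $W_o$. Then
$$\nu_o=\sigma^2\Big(d_o+\tfrac12D_o\log\det\mathcal I(\theta^*)\Big). \tag{6}$$
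For a model that is linear in $\theta$, this is $\sigma^2$ times the parameter count of the candidate. An information criterion weighs such a penalty against the improvement in fit. DARTS minimizes the penalty alone, up to noise.

**Corollary 1 (Three regimes).** *Let Assumption 1 hold.*

1. **Random selection.** *If $\lambda=0$ and $d=O(\sqrt n)$, each architecture is selected for all $t\ge t_n$ with probability bounded away from zero for large $n$. A binary edge selects its free candidate with probability*
$$\Phi\Big(\frac{\nu_o}{\omega_o\sqrt{2n}}\Big)+o(1),$$
*where $\Phi$ is the standard normal distribution function. This tends to $1/2$ if $d=o(\sqrt n)$.*
2. **Collapse.** *Suppose $\lambda=0$, $d/\sqrt n\to\infty$, and all trainable candidates have $\nu_o\ge c_0d$ for a fixed $c_0>0$. With probability tending to one, every edge selects its free candidate for all $t\ge t_n$, and*
$$\rho_o(t)^2=(1+o(1))\frac{n\|\beta_o^*\|^2}{2\nu_ot}.$$
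3. **Weight decay.** *Keep the conditions on $d$ and $\nu_o$ from part 2. Suppose all edges are binary and $0<\lambda=O(d/n)$. Put $\lambda_o^*=\nu_o/(n\|\beta_o^*\|^2)$. With probability tending to one, every limit point of $\rho_o(t)^2$ equals $(1+o(1))\min\{\lambda/\lambda_o^*,\bar\rho_o^2\}$. The selection thus changes from free to trainable at $\lambda\sim\lambda_o^*$ on a normalized edge, and at $\lambda\sim\lambda_o^*/4$ on a residual edge.*

In particular, unregularized DARTS run for a long time is inconsistent even for a fixed supernet with unlimited data.

### 5.1 A deep residual network

We now verify the hypotheses in a nonlinear example. Let $h_0=x\sim\mathcal N(0,I_k)$. Each of $m$ layers chooses between a skip connection and a residual block:
$$h_l=(1-p_l)h_{l-1}+p_l\big(h_{l-1}+W_l\sin(l\,h_{l-1})\big),\qquad f_\theta(x)=h_m .$$
The sine acts coordinatewise, $W_l\in\mathbb R^{k\times k}$, and $d=mk^2$. We use least squares with labels $f_{\theta^*}(x)+\sigma\xi$, and start from $W_l(0)=0$.

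**Theorem 5 (Collapse of every layer).** *For each depth $m$ there is $r_0>0$ such that the following holds. Fix $\sigma,\kappa>0$ and $0<r\le r_0$. Suppose that $\|\beta_l^*\|=r$ for all $l$, and that*
$$\sqrt n\ll d\ll(n/\log n)^{2/3}.$$
*Then Assumption 1 holds and $\nu_l\ge\sigma^2k^2/2$. Hence, for $\lambda=0$ and with probability tending to one, DARTS selects the skip connection in every layer for all $t\ge t_n$. The selected network has excess risk bounded away from zero.*

The architecture that keeps every residual block represents the target exactly, and the supernet itself has vanishing excess risk.

### 5.2 Interpolating classifiers

A version of the mechanism persists without a regular minimum. Suppose that the last edge is residual with $s=0$, so that the output is $p\langle W,\psi(x)\rangle$. The backbone $\psi$ is arbitrary, may change during the search, and satisfies $\|\psi\|\le1$ on the data.

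**Theorem 6.** *Consider a solution of (1) on $[0,\infty)$ with logistic loss and $\lambda=0$. Suppose that, for some $c>0$ and all large $t$, the normalized margin $y\langle W,\psi(x)\rangle/\|W\|$ is at least $c$ on every training example and at most $-c$ on some validation example. Then $p(t)\to0$.*

Unlike Theorem 5, this result assumes a property of the trajectory: the network fits the training set and keeps making a validation error.

## 6 Discussion

**Operations that cannot rescale.** The original DARTS implementation ends its operations with batch normalization whose affine parameters are frozen. Our results cover such a branch when the next linear layer supplies its scale, as in Theorem 6. They do not cover its direct competition with a skip connection, or edges with several parameter-free candidates such as pooling.

**Other optimizers.** We analyze the gradient flow of first-order DARTS. Minibatch noise, Adam, decay on the logits and second-order unrolling all modify (2) and need separate arguments.

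**Overparameterized supernets.** Theorems 1, 2 and 6 place no restriction on $d$. The formula for the gap needs $d=o(n)$ and a nondegenerate minimum. Computing the gap on a manifold of interpolating solutions remains open.

## 7 Conclusion

When operations can rescale their outputs, the DARTS logits accumulate the disagreement between two data sets about that scale. In regular models, this disagreement consists of a complexity penalty and sampling noise. The search selects at random when the noise dominates, and it collapses when positive penalties dominate. The same quantities determine the time of collapse and the weight decay that prevents it.

## A Proofs

The positive constants $c,C$ may change between lines. They never depend on $d$, $n$ or $t$.

### A.1 First integral and selection rule (Section 3)

**Proof of Theorem 1.** Softmax is invariant under a common shift of its logits, so their sum is conserved.

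On a normalized edge, $\log\rho_o=\alpha_o-\alpha_0$. Hence $\dot\alpha_o=-\kappa D_oL'$ and $\dot\alpha_0=\kappa\sum_oD_oL'$. On a residual edge, $\dot a_o=-2\kappa p_0D_oL'$ and $1/p_0=1+e^{a_o}$. In both cases,
$$\dot\Psi_o=-\kappa D_oL',\qquad \tfrac12\dot N_o=-D_oL-\lambda N_o, \tag{7}$$
where the second identity follows from $\nabla_{W_o}L=\rho_o\nabla_{\beta_o}L$. Divide the first identity by $\kappa$, subtract the second, and integrate. ∎

**Proof of Theorem 2.** By (2),
$$\Gamma_o=N_o/2-\Psi_o/\kappa+O(1). \tag{8}$$

Suppose a trainable candidate $o^*$ is selected. Then $\rho_{o^*}\ge1/2$, so $N_{o^*}\le4B^2$. Also $\Psi_{o^*}\ge0$, and $\Psi_{o^*}\ge\Psi_o$ for every other trainable candidate on the edge. Thus (8) gives $\Gamma_{o^*}\le C$ and $\Gamma_{o^*}\le\Gamma_o+C$.

Suppose the free candidate is selected, so that all $a_o\le0$. Let $A=\max_o|a_o|$ be attained at $o'$. This candidate has the smallest logit, so $\Psi_{o'}\le0$. Since $\rho_{o'}\le e^{-A}$, we have $N_{o'}\ge e^{2A}/B^2$. Now (8) yields $e^{2A}\le C(1+|\Gamma_{o'}|)$.

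The logits sum to zero and have range $A$, so $|\Psi_o|\le A+1$ for every $o$. Substitution in (8) proves (3). In particular $\Gamma_o\ge-E$, which is the remaining claim. ∎

### A.2 Tracking (Section 4)

We first prove a stability bound that holds for arbitrary learning rates.

**Lemma 1.** *Let $\mu I\preceq H\preceq\Lambda I$ with $\mu>0$. Let $V_1,\dots,V_K$ be subspaces with orthogonal projections $\Pi_k$, and write $V_I=\sum_{i\in I}V_i$. Suppose that, for all $I$ and $k$, each $y\in V_I+V_k$ can be written as $v+v'$ with $v\in V_I$, $v'\in V_k$ and $\|v'\|\le\Theta\|y\|$. Let a $C^1$ curve satisfy*
$$\dot x=-\sum_kc_k(t)\,\Pi_k\big(Hx+e_k(t)\big),\qquad c_k(t)\ge0,\quad\|e_k(t)\|\le\delta .$$
*Then $\|x(t)\|\le C(\|x(0)\|+\delta)$, where $C$ depends only on $(\mu,\Lambda,\Theta,K)$.*

*Proof.* We may assume $\delta>0$. Write $|x|^2=x^\top Hx$, and let $x_I$ be the component of $x$ that is $H$-orthogonal to $V_I$. Define
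$$A_0=0,\qquad A_{j+1}=A_j+\frac{\Theta^2}{\mu}\big(1+\sqrt{\Lambda A_j}\big)^2,\qquad \mathcal V(x)=\max_I\big(|x_I|^2+A_{|I|}\delta^2\big).$$
Let $I$ be any maximizer, and put $j=|I|$. We have
$$\frac d{dt}|x_I|^2=-2\sum_kc_k\big\langle\Pi_kHx_I,\;Hx+e_k\big\rangle . \tag{9}$$
For $k\in I$, the vector $\Pi_kHx_I$ vanishes. Fix $k\notin I$.

Comparing $I$ with the empty set gives $|x-x_I|^2\le A_j\delta^2$. Therefore
$$\|Hx+e_k-Hx_I\|\le\big(1+\sqrt{\Lambda A_j}\big)\delta .$$
Comparing $I$ with $I\cup\{k\}$ shows that $y=x_I-x_{I\cup\{k\}}$ satisfies $|y|^2\ge(A_{j+1}-A_j)\delta^2$. Since $y\in V_I+V_k$, we may decompose it as in the hypothesis. Then
$$|y|^2=\langle Hx_I,y\rangle=\langle\Pi_kHx_I,v'\rangle\le\|\Pi_kHx_I\|\,\Theta|y|/\sqrt\mu .$$
Hence $\|\Pi_kHx_I\|\ge(1+\sqrt{\Lambda A_j})\delta$, and the $k$-th inner product in (9) is nonnegative.

Every maximizing term thus has nonpositive derivative, so $\mathcal V(x(t))$ is nonincreasing. This gives $|x(t)|^2\le|x(0)|^2+A_K\delta^2$. ∎

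**Proof of Theorem 3.** Write $DL=(D_oL)_o$ and $G=(G_o)_o$. The computation in A.1 gives
$$\frac d{dt}\log\rho=-M(DL+G),\qquad \dot\beta_o=-\rho_o^2\nabla_{\beta_o}L-\lambda\beta_o+\beta_o\frac d{dt}\log\rho_o. \tag{10}$$
The matrix $M$ is block diagonal, with block $\kappa(I+\mathbf 1\mathbf 1^\top)$ on a normalized edge and $2\kappa p_0^2$ on a residual edge. It is bounded and positive semidefinite. While $\theta\in\Omega$, the logits have bounded speed, so the solution cannot blow up in finite time.

*Step 1: reaching the minimizer.* Consider the initial interval on which $\theta\in\Omega$ and $|\Gamma_o|+\lambda\int_0^tN_o\le1$ for all $o$. By (2), $\Psi_o\ge-C$. On a normalized edge, this also gives $\alpha_0=-\sum_o\alpha_o\le C$. Thus $\rho_o\ge c$ and $N_o\le C$ on both kinds of edge.

By (10),
$$\dot L\le-c\|\nabla L\|^2+C(\lambda+\|G\|)\|\nabla L\| .$$
Definition 1 gives $\lambda+\|G\|\le C(g+\epsilon\|\nabla L\|)$. It also gives $\mathcal E:=L-L(\hat\theta)\le C\|\theta-\hat\theta\|^2\le C\|\nabla L\|^2$. For small $\epsilon_0$, we obtain $\dot{\mathcal E}\le-c_1\mathcal E+Cg^2$ for some $c_1>0$. Consequently,
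$$\mathcal E(t)\le\mathcal E(0)e^{-c_1t}+Cg^2,\qquad\|\theta(t)-\hat\theta\|\le C(e^{-c_1t/2}+g).$$
The trajectory therefore cannot reach $\partial\Omega$, and $|\Gamma_o|+\lambda\int_0^tN_o\le C(\epsilon+gt)$. Since $g\log(1/g)$ is small, the interval extends to $t_1=(2/c_1)\log(1/g)$. At that time $\|\theta-\hat\theta\|\le Cg$. If $g=0$, then $t_1=\infty$ and (4) already follows.

*Step 2: polar coordinates.* Let $r_o=\log\|\beta_o\|$, and let $v_o$ be the projection of $\beta_o/\|\beta_o\|$ onto $\hat\beta_o^\perp$. Near $\hat\theta$,
$$\beta_o=e^{r_o}\Big(v_o+\sqrt{1-\|v_o\|^2}\;\hat\beta_o/\|\hat\beta_o\|\Big).$$
On a ball of radius $c$, this chart and its inverse have derivatives of orders one to three bounded by $C$.

Let $x$ be the displacement of $(r,v,u)$ from its value at $\hat\theta$, and write $F(x)=L(\theta)$. Because $\nabla L(\hat\theta)=0$, the matrix $\hat H=\nabla^2F(0)$ satisfies $cI\preceq\hat H\preceq CI$. Also $\nabla F=\hat Hx+O(\|x\|^2)$. The flow becomes
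$$\begin{aligned}
\dot r_o&=-N_o^{-1}(\partial_{r_o}F+\lambda N_o)-[M(\nabla_rF+G)]_o,\\
\dot v_o&=-N_o^{-1}(I-v_ov_o^\top)\nabla_{v_o}F,\\
\dot u&=-\nabla_uF-\lambda u .
\end{aligned}$$

This has the form of Lemma 1. The subspaces are the $u$-space, each $v_o$-space, each $r_o$-axis taken twice, and the all-ones direction in the $r$-coordinates of each normalized edge. The $u$- and $v_o$-spaces are orthogonal to all the others. The rest come from a finite list of lines in $\mathbb R^m$. Hence $K$ and $\Theta$ are bounded in terms of $m$. The errors satisfy
$$\|e_k\|\le C\Big(\|x\|^2+\|G\|+\lambda+\max_o\lambda N_o\Big). \tag{11}$$

*Step 3: staying near the minimizer.* Fix a large constant $C_1$, and consider the interval after $t_1$ on which $\|x\|\le C_1g$. If $\epsilon_0$ is small in terms of $C_1$, then $\|x\|^2\le g$, $|G_o|\le2g$ and $c\le\|\beta_o\|\le C$ on this interval.

We claim that $\lambda N_o\le Cg$, with $C$ independent of $C_1$. Only $\lambda>0$ needs proof, so the edge is binary. Put $\chi=\Psi_o/\kappa-N_o/2$. Then $\dot\chi=\lambda N_o-G_o$ and $|\chi(t_1)|\le C$. Moreover,
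$$N_o\le2\max(-\chi,0)+C,\qquad-\chi\le C(1+N_o).$$
For $a_o\ge0$, these follow from $N_o\le C$ and $\Psi_o\ge0$. For $a_o\le0$, they follow from $-(|a_o|+1)/2\le\Psi_o\le0$ and $N_o\ge ce^{2|a_o|}$.

The second inequality shows that $\dot\chi\ge0$ whenever $-\chi\ge C(1+2g/\lambda)$. Since $g\ge\lambda$, we get $-\chi\le Cg/\lambda$ throughout. The first inequality then proves the claim.

By (11) and Lemma 1, $\|x\|\le C_2g$ with $C_2$ independent of $C_1$. Taking $C_1>C_2$ shows that the interval never ends. This proves the first bound in (4). The second follows by integrating the hypothesis on $G_o$.

*Step 4: weight decay.* Put $b=\|\beta_o\|^2$ and $\hat b=\|\hat\beta_o\|^2$. For fixed $b$, the quantity $\chi=\Psi_o/\kappa-b/(2\rho_o^2)$ is an increasing bijection of $a_o\in\mathbb R$. We may therefore write $N_o=\mathcal N(\chi,b)$.

At fixed $\chi$, the variations of $a_o$ and $N_o$ have the same sign, and $d\log N_o+2\,d\log\rho_o=d\log b$. Hence $0\le\partial\log\mathcal N/\partial\log b\le1$. After $t_1$, we have $b=\hat b(1+O(g))$ and $\lambda N_o\le Cg$. With $\varphi(\chi)=\lambda\mathcal N(\chi,\hat b)$, it follows that
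$$\dot\chi=\varphi(\chi)-G_o(\hat\theta)+O(\epsilon g),\qquad \lambda\hat b/\rho_o^2=\varphi(\chi)+O(\epsilon g).$$

The function $\varphi$ decreases from $\infty$ to $\lambda\hat b/\bar\rho_o^2$. Let $\varphi_*$ be the maximum appearing in (5). For a large enough $C$, we have $\dot\chi\ge\epsilon g$ when $\varphi\ge\varphi_*+C\epsilon g$, and $\dot\chi\le-\epsilon g$ when $\varphi\le\varphi_*-C\epsilon g$. The trajectory leaves these regions in finite time and cannot return. This proves (5). ∎

### A.3 The selected architecture (Section 5)

**Proof of Theorem 4.** We first check the hypotheses of Theorem 3. With probability tending to one, $L$ is uniformly strongly convex on a ball of fixed radius about $\theta^*$. Its gradient at $\theta^*$ is the training average $\bar s$ of the centered vector $s$, and $\|\bar s\|=O_P(\sqrt{d/n})$. Thus $L$ has a minimizer $\hat\theta$ in this ball, at distance $O_P(\sqrt{d/n})$ from $\theta^*$.

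Condition 3 of Definition 1 holds for $L$ inside the ball by strong convexity. It holds outside the ball because $L-\bar L=o_P(1)$ in $C^1$. The other conditions also survive this perturbation, so $L$ has a regular basin with a fixed constant.

Next, $\|G_o\|_{C^2(\Omega)}=o_P(1)$. Use its gradient bound inside the ball and its supremum bound outside. This shows that Theorem 3 applies with $\epsilon=o_P(1)$.

We now compute $G_o(\hat\theta)$. Expanding $\nabla L(\hat\theta)=0$ gives
$$\hat\theta-\theta^*=-H^{-1}\bar s+o_P(\sqrt{d/n}).$$
Let $\bar q$ and $\bar q'$ be the training and validation averages of $q_o-\mathbb Eq_o$. Then $\nabla G_o(\theta^*)=\bar q'-\bar q$, which has norm $O_P(\sqrt{d/n})$. Since $\nabla^2G_o=o_P(1)$, Taylor's formula yields
$$G_o(\hat\theta)=G_o(\theta^*)+(\bar q-\bar q')^\top H^{-1}\bar s+o_P(d/n).$$

Expand the middle term as a double sum over examples. The terms pairing a training example with itself have total mean $\nu_o/n$. Their total variance is $O(d^2/n^3)$, because $\mathbb E\|q_o\|^4$ and $\mathbb E\|s\|^4$ are $O(d^2)$. The remaining terms pair independent centered vectors with bounded covariances. They have total mean zero and variance $O(d/n^2)$. Both variances are $o(1/n)$, so
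$$G_o(\hat\theta)=S_o+o_P(\tau_n). \tag{12}$$

Cauchy–Schwarz gives $|\nu_o|\le Cd$, and hence $g=O_P(\tau_n)$. By (4) and (12), $\Gamma_o(t)/t=S_o+o_P(\tau_n)$ uniformly over $t\ge t_n$. The error in Theorem 2 satisfies $E/t=o_P(\tau_n)$ uniformly over the same range, because $\tau_nt_n\to\infty$. This proves the selection claim.

Finally, (4) gives $\sup_{t\ge t_n}\|\theta(t)-\theta^*\|=O_P(\sqrt{d/n})$, which proves the risk bound. ∎

**Proof of Corollary 1.** Let $P_o$ project onto the coordinates of $\beta_o$. Then $D_o\ell(\theta^*;z)=\langle P_o\theta^*,s\rangle$. The vectors $P_o\theta^*$ are orthogonal and have norms in $[1/B,B]$. The covariance of $\sqrt n\,G(\theta^*)$ therefore lies between $cI$ and $CI$.

In part 1, the vector $\sqrt n\,S$ has bounded mean. By the fourth-moment bound and Lyapunov's central limit theorem, every subsequence has a further subsequence along which it converges to a nondegenerate Gaussian. Ties within $o(\tau_n)$ thus have vanishing probability. Each architecture is the unique minimizer of the scores on a nonempty open set, which has positive Gaussian probability. On a binary edge, the free candidate wins when $S_o>0$, giving the stated formula.

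In part 2, $S_o=(1+o_P(1))\nu_o/n$, which is at least $c\tau_n$ with probability tending to one. Theorem 4 gives the selection, and (3) gives the rate.

In part 3, (12) still holds because $\hat\theta$ does not depend on $\lambda$. Substitute it into (5), using $g=O_P(d/n)$. The two candidates tie at $\rho_o=1$ on a normalized edge and at $\rho_o=1/2$ on a residual edge. ∎

**Proof of (6).** Let $J=\nabla_\theta f_\theta(x)$. At $\theta^*$, we have $H=\mathcal I$ and
$$s=-\sigma J^\top\xi,\qquad q_o=J^\top D_of-\sigma(JP_o+D_oJ)^\top\xi .$$
Taking expectations gives
$$\nu_o=\sigma^2\Big(d_o+\operatorname{tr}\big(\mathcal I^{-1}\mathbb E[J^\top D_oJ]\big)\Big). \tag{13}$$
The trace equals $\frac12D_o\log\det\mathcal I$. ∎

**Proof of Theorem 5.** We work in $\|\theta\|\le1$, and write $\phi_l=\sin(l\,h_{l-1})$ and $f^*=f_{\theta^*}$.

*Derivative bounds.* Each $\phi_l$ is an odd, $C$-Lipschitz function of $x$. By Gaussian concentration, its projection on any unit vector has $L^p$ norm at most $C\sqrt p$. For a unit direction $V=(V_l)_l$, put
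$$X=1+\sum_l\|V_l\phi_l\| .$$
Minkowski's inequality over the rows of $V_l$ gives $\|X\|_{L^p}\le C\sqrt p$. Also $X\le C\sqrt k$ pointwise. Differentiating the network along $V$ gives
$$\partial_V^jh_l=\partial_V^jh_{l-1}+\beta_l\,\partial_V^j\phi_l+jV_l\,\partial_V^{j-1}\phi_l .$$
Coordinatewise products satisfy $\|a\circ b\|\le\|a\|\|b\|$. The chain rule and induction on $l$ therefore yield
$$\|\partial_V^jf_\theta\|\le CX^j\qquad(1\le j\le4). \tag{14}$$
Integrating the case $j=1$ along a segment gives $\|f_\theta-f^*\|_{L^p}\le C\sqrt p\,\|\theta-\theta^*\|$.

*The basin.* At $\theta=0$,
$$\mathbb E\|\partial_Vf\|^2=\sum_{l,l'}\langle V_l,V_{l'}\rangle\,\mathbb E[\sin(lx_1)\sin(l'x_1)]\ge c,$$
because the functions $\sin(l\,\cdot)$ are linearly independent. By (14), both $\mathcal I(\theta)$ and $\nabla^2\bar L(\theta)$ are within $C(\|\theta\|+\|\theta^*\|)$ of $\mathcal I(0)$.

For small $r_0$, the risk is thus uniformly strongly convex on a ball $\Omega$ about the origin, whose radius depends only on $m$. Its excess is at least $c$ on $\partial\Omega$, and lies between $cr^2$ and $Cr^2$ at the origin. After decreasing $r_0$, this proves condition 1 of Assumption 1. It also gives the claimed excess risk of the all-skip network $f_0$.

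Condition 3 follows from (14), polarization, and $\mathbb E[ss^\top]=\sigma^2\mathcal I(\theta^*)$. The matrix $\mathbb E[J^\top D_lJ]$ has norm at most $Cr$. Hence (13) gives $\nu_l\ge\sigma^2(k^2-Crd)\ge\sigma^2k^2/2$.

*Uniform convergence.* The normalized loss is
$$\ell=\tfrac12\|f_\theta-f^*\|^2-\sigma\langle\xi,f_\theta-f^*\rangle .$$
Fix $\theta$, $V$ and $0\le j\le3$, and let $Y=\partial_V^j\ell$. By (14), $|Y|\le CX^2R^2$, where $R=X+\|f_\theta-f^*\|+|\zeta|$. Here $\zeta$ is the standard Gaussian component of $\xi$ along the vector that it multiplies. Since $X^2\le Ck$ and $\|R\|_{L^p}\le C\sqrt p$, we have, for integers $p\ge2$,
$$\mathbb E|Y|^p\le C^pk^{p-2}\,\mathbb ER^{2p+4}\le C\,p!\,(Ck)^{p-2}.$$
By Bernstein's inequality, the empirical mean of $Y$ deviates by more than $C(\sqrt{a/n}+ka/n)$ with probability at most $2e^{-a}$.

Take $a=Cd\log n$ and a union bound over an $n^{-2}$-net of pairs $(\theta,V)$. By (14), $Y$ is Lipschitz in this pair with constant $Ck^2(\sqrt k+\|\xi\|)$, so the error off the net is $o_P(1)$. Polarization now gives
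$$\|L-\bar L\|_{C^3(\Omega)}=O_P\Big(\sqrt{\frac{d\log n}{n}}+\frac{d^{3/2}\log n}{n}\Big)+o_P(1)=o_P(1).$$
This is condition 2, and part 2 of Corollary 1 completes the proof. ∎

**Proof of Theorem 6.** Put $b=p\|W\|$. An example with unnormalized margin $\gamma$ contributes $-\gamma/(1+e^\gamma)$ to the scale derivative of the loss. The margin assumptions therefore give, for large $t$,
$$-DL\ge\frac{cb}{1+e^b},\qquad DL'\ge\frac{cb}{2n}-1,\qquad|DL'|\le b .$$
By (7), $\|W\|$ is eventually increasing.

If $\|W\|$ stays bounded, then the first inequality implies $\int^\infty p\,dt<\infty$. The third implies that $\dot p$ is bounded. Hence $p\to0$.

If $\|W\|\to\infty$, fix $\delta\in(0,1)$. For large $t$, the second inequality and (7) give $\dot\Psi\le-\kappa$ whenever $p\ge\delta$. Since $\Psi$ is increasing in $p$, the gate falls to $\delta$ in finite time and never exceeds it again. As $\delta$ was arbitrary, $p\to0$. ∎
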